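# Metric Entropy Determines, up to Logarithms, the Risk of Divergence Estimation From Dependent Samples Over Bounded Star-Shaped Classes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Two samples of size $n$ are observed. Each is independent and identically distributed (i.i.d.), but the dependence between them is unknown. We determine, within a factor $\log^2 n$, the minimax risk of estimating the Kullback–Leibler divergence over every convex, or merely star-shaped, class of densities uniformly bounded above and away from zero. It is the risk of estimating a whole density from the class, given by Le Cam's entropy equation, plus a parametric term. For the same classes, testing equality of the two distributions is as hard as learning them, within a factor $\log n$ in distance. No smoothness, product structure, or particular sample space is assumed. The lower bound constructs one data set that is nearly an i.i.d. sample from each of two independently chosen densities.

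*Index Terms*—Coupling, divergence, hypercontractivity, metric entropy, minimax risk, strong data processing, two-sample testing.

## I. INTRODUCTION

### A. Estimating Divergence Without Estimating Densities

Let $X_1,\ldots,X_n$ be i.i.d. with density $p$, and $Y_1,\ldots,Y_n$ i.i.d. with density $q$, relative to a probability measure $\mu$. We wish to estimate

$$D(p\|q)=\int p\log\frac pq\,d\mu. \tag{1}$$

Wang, Kulkarni, and Verdú [26] proposed a nearest-neighbor estimator of (1) built from density estimates that are themselves inconsistent. This raises a general question: when is comparing two distributions easier than learning them?

They also noted a difference from their earlier partition estimators [25]. The mean-square analysis of the nearest-neighbor estimator needs the two samples to be independent of each other. Some such assumption is needed even for the bias, contrary to a remark in [26]: if $Y_i=X_i$, the first-neighbor estimate equals $-\infty$. Dependence arises when two data sets come from overlapping populations, or when one was used to generate the other.

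We answer the question for unknown dependence. Over bounded star-shaped classes, and up to logarithmic factors, comparing is never easier than learning, whatever method is used.

### B. Earlier Work

The minimax risk of density estimation is described by metric entropy. This theory is due to Le Cam [18], Birgé [6], and Yang and Barron [27]. Shrotriya and Neykov [23] give the exact order for bounded convex classes.

With independent samples, comparison can be much easier. Smooth integral functionals, including Rényi-type divergences, admit the rate $n^{-1/2}$ once the Hölder smoothness exceeds one quarter of the dimension [7], [17]. Rates for nearest-neighbor estimators appear in [5], [28]. Equality of two distributions on $K$ symbols can be tested with order $K^{2/3}$ observations at fixed separation [9]. Gerber and Polyanskiy [13] compare testing and learning for several specific classes. Nguyen, Wainwright, and Jordan [22] give upper bounds for divergence estimation under entropy conditions. We know of no matching characterization for general classes.

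The closest work on dependence concerns paired observations whose pairing has been lost. Detection of such dependence is studied in [4], [14]. Calibration and power of two-sample tests under hidden pairing are studied in [24].

### C. The Estimator and the Main Result

Let $\mathcal F$ be a star-shaped class of densities with values in $[1/L,L]$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$, and let $\epsilon_n$ be the solution of Le Cam's equation, defined in (5) below. Fix a maximal $2\epsilon_n$-separated set $\mathcal N\subset\mathcal F$. With $P_n,Q_n$ denoting the empirical measures, put

$$\hat p\in\arg\min_{f\in\mathcal N}\{\|f\|^2-2P_nf\},\qquad \hat q\in\arg\min_{f\in\mathcal N}\{\|f\|^2-2Q_nf\},$$

$$\hat D_n=P_n\log\frac{\hat p}{\hat q}-Q_n\frac{\hat p}{\hat q}+1. \tag{2}$$

This is the variational criterion of [22], evaluated at two classical density estimates. A standard argument bounds its error by a constant times $\epsilon_n^2+n^{-1/2}$ under any dependence.

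Our main contribution is the converse. For each such class, every estimator has worst-case error at least a constant times $\epsilon_n^2/\log^2n$. The proof uses only the existence of a large packing in the class.

### D. Paper Organization

Section II states the minimax bounds. Section III presents the indistinguishability theorem behind them, and Section IV gives examples. All proofs are in the Appendix. Logarithms are natural, and $\mathrm{TV}$ denotes total variation distance, with values in $[0,1]$.

## II. ANALYSIS

*Definition 1:* Let $L>1$. A class $\mathcal F$ of densities is *$L$-regular* if:

- its members take values in $[1/L,L]$;
- its diameter $\Delta=\sup_{p,q\in\mathcal F}\|p-q\|$ is positive;
- it is star-shaped, meaning that some $p_0\in\mathcal F$ satisfies $p_0+s(p-p_0)\in\mathcal F$ for all $p\in\mathcal F$ and $s\in[0,1]$.

Every convex class is star-shaped. On an $L$-regular class, Taylor's formula gives

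$$\frac1{2L}\|p-q\|^2\le D(p\|q)\le\frac L2\|p-q\|^2. \tag{3}$$

*Definition 2:* The *local entropy* and *critical radius* of $\mathcal F$ are

$$h(\epsilon)=\sup\{\log|S|:\ S\subset\mathcal F\text{ finite},\ \epsilon\le\|f-g\|\le4\epsilon\text{ for all distinct }f,g\in S\}, \tag{4}$$

$$\epsilon_n=\sup\{\epsilon>0:\ h(\epsilon)\ge n\epsilon^2\}. \tag{5}$$

Up to constants depending on $L$, the quantity $\epsilon_n^2$ is the minimax risk of density estimation in squared norm or in divergence. See [23] for convex classes. For star-shaped classes this follows from (21) below and the usual Fano argument.

A *coupling* of the samples is any joint law with marginals $P^n$ and $Q^n$, where $P,Q$ have densities $p,q$. Define

$$R_n(\mathcal F)=\inf_{\hat D}\ \sup_{p,q\in\mathcal F}\ \sup_{\text{couplings}}\mathbb E\,|\hat D-D(p\|q)|,\qquad v_n=\min\{\Delta^2,\Delta/\sqrt n\}.$$

*Theorem 1:* There are $c,C>0$, depending only on $L$, such that for every $L$-regular class and every $n\ge2$,

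$$c\left(\frac{\epsilon_n^2}{\log^2n}+v_n\right)\le R_n(\mathcal F)\le C\left(\epsilon_n^2+v_n\right). \tag{6}$$

The estimator (2) attains the upper bound. The lower bound remains valid if the mutual information between the samples is restricted to at most $n\epsilon_n^2$.

The entropy term in the lower bound is already present in deciding whether the divergence is zero.

*Theorem 2:* Let $\alpha\in(0,1)$. There are $c,C,n_0>0$, depending only on $L$ and $\alpha$, such that the following hold for every $L$-regular class.

(a) Some test of $p=q$ against $\|p-q\|\ge C\epsilon_n$, with $p,q\in\mathcal F$, has both error probabilities at most $\alpha$ under every coupling.

(b) Let $n\ge n_0$. Suppose that a test rejects with probability at most $\alpha_0$ whenever $p=q\in\mathcal F$ and the samples are independent. Then there are $p,q\in\mathcal F$ with $\|p-q\|\ge c\epsilon_n/\log n$, and a coupling with mutual information at most $n\epsilon_n^2$, under which it rejects with probability at most $\alpha_0+\alpha$.

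Let $N(\epsilon)$ be the largest size of an $\epsilon$-separated subset of $\mathcal F$.

*Corollary 1:* Let $\mathcal F$ be a fixed $L$-regular class with $\log N(\epsilon)\asymp\epsilon^{-\gamma}$ as $\epsilon\to0$, where $\gamma>0$. If $\gamma\le2$, then $R_n(\mathcal F)\asymp n^{-1/2}$. If $\gamma>2$, then

$$n^{-2/(2+\gamma)}/\log^2n\ \lesssim\ R_n(\mathcal F)\ \lesssim\ n^{-2/(2+\gamma)}.$$

In particular, the rate $n^{-1/2}$ is attainable if and only if $\gamma\le2$.

We do not know whether the logarithmic gaps can be closed.

## III. TWO EXPLANATIONS OF THE SAME DATA

### A. A General Indistinguishability Theorem

The next theorem concerns a finite family with no shape assumption. It says that dependent samples from two different members can imitate independent samples from a single member.

*Theorem 3:* There are absolute constants $c_*,n_*>0$ with the following property. Let $n\ge n_*$ and $3\le M\le e^n$. Let $P_1,\ldots,P_M$ have densities $p_1,\ldots,p_M$ relative to a probability measure $\nu$, and suppose that for all $a,b$,

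$$|p_a-1|\le\frac{c_*}{\log n},\qquad \|p_a-p_b\|_{L^2(\nu)}^2\le\frac{c_*\log M}{n\log n}. \tag{7}$$

Then there are a probability vector $\pi$ with $\max_a\pi_a\le M^{-1/2}$, and couplings $\Gamma_{ab}$ of $P_a^n$ and $P_b^n$ with mutual information at most $\log M$, such that

$$\mathrm{TV}\Big(\sum_{a,b}\pi_a\pi_b\,\Gamma_{ab},\ \sum_a\pi_a\,P_a^n\otimes P_a^n\Big)\le\frac1n. \tag{8}$$

For Gaussian location families, no counterpart of the first condition in (7) is needed.

*Theorem 4:* Let $u_1,\ldots,u_M$ be points of a Euclidean space, with $M\ge3$. Suppose that an integer $k$ satisfies $2^k\ge\log M$ and $k\max_{a,b}\|u_a-u_b\|^2\le\frac14\log M$. Then the conclusion of Theorem 3 holds with $P_a^n$ replaced by $N(u_a,I)$, and with $1/n$ replaced by $10\cdot3^{-k/2}\log M$.

### B. The Construction

Suppose that, for independent indices $a,\theta\sim\pi$, we can generate a data set whose law is $P_a^n$ given $a$ alone and $P_\theta^n$ given $\theta$ alone. Draw three independent indices $a,b,\theta$. Generate the first sample from $(a,\theta)$ and the second from $(b,\theta)$.

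Given $\theta$, these are independent samples from $P_\theta$. Given $(a,b)$, they are dependent samples from $P_a$ and $P_b$. This is the content of (8).

Such a data set is built, approximately, in three steps.

*Step 1: A common Gaussian observation.* Alternate between observing the current index in Gaussian noise and resampling it from its posterior. One combination of the observations has the correct law relative to both ends of this chain (Lemma 2). This adapts the forward–backward martingale decomposition of Lyons and Zheng [20], also used in [21]. The chain is known as the proximal sampler [10].

*Step 2: A prior that makes the ends nearly independent.* We maximize entropy minus twice a mutual information. The maximizer satisfies a strong data-processing inequality, and the chain mixes in order $\log\log M$ steps (Lemma 3). The relations between strong data processing, convex envelopes, and hypercontractivity come from [1], [3]. Passing to an extremal prior resembles passing to a spread subfamily in [2].

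*Step 3: Transfer to i.i.d. sampling.* We use the Gaussian observation to thin a random pool of points. The same pool must serve every step of the chain, which could prevent mixing. Lemma 5 rules this out. It combines an interpolation in the style of [11] with a trace inequality of noncommutative Rosenthal type [15].

## IV. EXAMPLES

*Smooth densities.* Consider the densities with values in $[1/L,L]$ in a $\beta$-Hölder ball on $[0,1]^d$ having the constant function $1$ in its interior. Here $\gamma=d/\beta$ [16]. Corollary 1 places the threshold for the rate $n^{-1/2}$ at $\beta=d/2$, twice the threshold familiar from independent sampling.

*Shape constraints.* For coordinatewise nonincreasing densities on $[0,1]^d$ with values in $[1/L,L]$ and $d\ge3$, the entropy bounds of [12] give $\gamma=2(d-1)$. The risk is $n^{-1/d}$ within a factor $\log^2n$.

*Mixtures and networks.* Theorem 1 applies to the mixtures of any dictionary of densities with values in $[1/L,L]$. It also applies to densities $1+g$ with $|g|\le1/2$, where $g$ ranges over the mean-zero functions of a neural network class closed under scaling down the output. That class need not be convex.

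*Some hypothesis is necessary.* Let $\mathbb F$ be a field with $K$ elements. For each symmetric polynomial $f(x,y)$ of degree at most $K/4$ in each variable, let $P_f$ be the law of $(A,f(A,\cdot))$, with $A$ uniform on $\mathbb F$. Distinct members are at total variation distance at least $3/4$.

Learning requires more than $K/4$ observations. With fewer or exactly that many, adding a multiple of $\prod_i(x-A_i)(y-A_i)$ to $f$ leaves the data unchanged.

Now take samples from $P_f$ and $P_g$, with first coordinates $A_i$ and $B_j$. Accept equality when $f(A_i,B_j)=g(B_j,A_i)$ for all $i,j$. This always accepts if $f=g$. If $f\ne g$, acceptance requires one of two events:

- $(f-g)(\cdot,B_j)$ is identically zero for all $j$, which has probability at most $4^{-n}$;
- some nonzero $(f-g)(\cdot,b)$ vanishes at every $A_i$, which has probability at most $K4^{-n}$.

Each event involves only one sample. Thus $O(\log K)$ observations suffice under every coupling, and Theorem 2 does not extend to all families of distributions.

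## APPENDIX

### A. Auxiliary Results

Let $\theta\sim\pi$ on $\{1,\ldots,M\}$, with all $\pi_a>0$. The *resampling matrix* of an observation $X$ of $\theta$ is

$$T(a,b)=\mathbb E\big[\,\mathbb P(\theta=b\mid X)\,\big|\,\theta=a\big].$$

This Markov matrix is self-adjoint and positive semidefinite on $L^2(\pi)$, with

$$\langle f,Tf\rangle=\mathbb E\big(\mathbb E[f(\theta)\mid X]\big)^2. \tag{9}$$

Let $(\theta_i)$ be the stationary chain with matrix $T$. By reversibility, the $\chi^2$ divergence of the law of $(\theta_0,\theta_k)$ from $\pi\otimes\pi$ equals $\operatorname{tr}T^{2k}-1$. Hence

$$\mathrm{TV}\big(\mathrm{law}(\theta_0,\theta_k),\pi\otimes\pi\big)\le\tfrac12\big(\operatorname{tr}T^{2k}-1\big)^{1/2}. \tag{10}$$

Below, $\xi$ denotes independent standard Gaussian noise.

*Lemma 1:* Let $V_1,\ldots,V_M$ be distributions on a common space. Let $(\theta,\theta',S)$ be a random triple such that, in total variation:

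- the laws of $(\theta,S)$ and $(\theta',S)$ are each within $\beta_1$ of $\pi_aV_a(ds)$;
- the law of $(\theta,\theta')$ is within $\beta_2$ of $\pi\otimes\pi$.

Then there are couplings $\Gamma_{ab}$ of $V_a,V_b$, with mutual information at most $\log M$, such that

$$\mathrm{TV}\Big(\sum_{a,b}\pi_a\pi_b\Gamma_{ab},\ \sum_a\pi_aV_a\otimes V_a\Big)\le4(\beta_1+\beta_2).$$

*Proof:* Put $\beta=\beta_1+\beta_2$. Let $G_{ab}$ be the law of $S$ given $(\theta,\theta')=(a,b)$, chosen arbitrarily if that event is null. Set $G_a=\sum_b\pi_bG_{ab}$ and $G^b=\sum_a\pi_aG_{ab}$. Replacing the law of $(\theta,\theta')$ by $\pi\otimes\pi$ changes the law of the triple by at most $\beta_2$. Therefore

$$\sum_a\pi_a\mathrm{TV}(G_a,V_a)\le\beta,\qquad\sum_b\pi_b\mathrm{TV}(G^b,V_b)\le\beta.$$

Draw $a,b,\theta$ independently from $\pi$. Then draw $X\sim G_{a\theta}$ and $Y\sim G_{b\theta}$, conditionally independently. Given $\theta$, the pair has law $G^\theta\otimes G^\theta$. Its unconditional law is thus within $2\beta$ of $\sum_a\pi_aV_a\otimes V_a$.

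Given $(a,b)$, the marginal laws are $G_a$ and $G_b$. Pass $X$ through the kernel of a maximal coupling from $G_a$ to $V_a$. With separate randomness, do the same for $Y$ and $b$. This changes the pair with probability at most $2\beta$.

Let $\Gamma_{ab}$ be the law of the new pair given $(a,b)$. Its marginals are exactly $V_a$ and $V_b$. Its components are independent given $\theta$, so their mutual information is at most $\log M$. $\square$

*Lemma 2:* Let $T$ be the resampling matrix of $u_\theta+\xi$, and let $k\ge1$. The stationary chain $(\theta_0,\ldots,\theta_k)$ can be constructed together with a vector $W$ such that

$$\mathrm{law}(W\mid\theta_0=a)=\mathrm{law}(W\mid\theta_k=a)=N(u_a,kI)\quad\text{for every }a.$$

*Proof:* Start from $\theta_0\sim\pi$. At step $i$, draw $x_i\sim N(u_{\theta_{i-1}},I)$, and then draw $\theta_i$ from the posterior given $x_i$. Define

$$W=\sum_{i=1}^kx_i-\sum_{i=1}^{k-1}u_{\theta_i}.$$

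Then $W-u_{\theta_0}=\sum_i(x_i-u_{\theta_{i-1}})$. The summands are i.i.d. standard Gaussian and independent of $\theta_0$.

By Bayes' rule, the sequence $(\theta_0,x_1,\theta_1,\ldots,x_k,\theta_k)$ has the same law when reversed. Reversal leaves $W$ unchanged, which proves the assertion for $\theta_k$. $\square$

*Lemma 3:* Suppose that $M\ge3$ and $\max_{a,b}\|u_a-u_b\|^2\le\frac14\log M$. There is a prior with $M^{-3/2}\le\pi_a\le M^{-1/2}$ for which the resampling matrix of $u_\theta+\xi$ satisfies

$$\operatorname{tr}T^{2k}\le1+24(\log M)^2\,3^{-k}\qquad\text{whenever }2^k\ge\log M. \tag{11}$$

*Proof: Step 1: The prior.* Let $\mathsf G_a=N(u_a,I/2)$. For a probability vector $w$, write $\mathsf G_w=\sum_aw_a\mathsf G_a$, let $H(w)$ be its entropy, and put $I(w)=\sum_aw_aD(\mathsf G_a\|\mathsf G_w)$. Convexity of divergence gives

$$0\le D(\mathsf G_a\|\mathsf G_w)\le\tfrac14\log M.$$

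Let $\pi$ maximize $H-2I$, and call the maximum $\kappa$. Comparison with the uniform vector shows that $\frac12\log M\le\kappa\le\log M$.

The gradient of $I$ is bounded, whereas $H$ has infinite inward slope at the boundary of the simplex. Hence $\pi$ is interior, and the Lagrange condition gives

$$-\log\pi_a-2D(\mathsf G_a\|\mathsf G_\pi)=\kappa\quad\text{for every }a. \tag{12}$$

The constant is identified by averaging over $\pi$. The bounds on $\pi_a$ follow.

Next, $I(w)=\sum_aw_aD(\mathsf G_a\|\mathsf G_\pi)-D(\mathsf G_w\|\mathsf G_\pi)$. Together with (12), this yields

$$H(w)-2I(w)=\kappa-D(w\|\pi)+2D(\mathsf G_w\|\mathsf G_\pi).$$

Maximality therefore gives $2D(\mathsf G_w\|\mathsf G_\pi)\le D(w\|\pi)$ for every $w$.

*Step 2: Hypercontractivity.* Write $A_s\phi(x)=\mathbb E\phi(x+\sqrt s\,\xi)$. For bounded $\phi$, the variational formula for divergence and Step 1 give

$$2\sum_aw_aA_{1/2}\phi(u_a)\le D(w\|\pi)+2\log\int e^\phi\,d\mathsf G_\pi.$$

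Optimizing over $w$, we obtain

$$\sum_a\pi_a\exp\big(2A_{1/2}\phi(u_a)\big)\le\Big(\sum_a\pi_aA_{1/2}e^\phi(u_a)\Big)^2. \tag{13}$$

Borell's reverse hypercontractive inequality [8] states that, for standard Gaussian vectors $\xi,\xi'$ with correlation $\rho\in[0,1)$ and positive $F$,

$$\mathbb E\log\mathbb E[F(\xi)\mid\xi']\ge\frac1{1-\rho^2}\log\mathbb E\,F(\xi)^{1-\rho^2}.$$

With $\rho^2=1/2$, this says that $A_{1/2}\log A_{1/2}(g^2)\ge2\log A_1g$.

Let $f>0$ be a function of the index, and put $g(x)=\mathbb E[f(\theta)\mid u_\theta+\xi=x]$. Then $A_1g(u_a)=Tf(a)$. For $s\ge2$, insert $\phi=\frac s2\log A_{1/2}(g^2)$ into (13).

The left side is at least $\sum_a\pi_a(Tf(a))^{2s}$. On the right, Jensen's inequality gives both $e^\phi\le A_{1/2}(g^s)$ and $\sum_a\pi_aA_1(g^s)(u_a)\le\sum_a\pi_af(a)^s$. Consequently,

$$\|Tf\|_{L^{2s}(\pi)}\le\|f\|_{L^s(\pi)},\qquad s\ge2. \tag{14}$$

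This extends to all real $f$ by continuity and the bound $|Tf|\le T|f|$.

*Step 3: The trace.* Let $j=\lceil\log_2\log M\rceil$. By (14), $T^j$ is a contraction from $L^2(\pi)$ to $L^s(\pi)$ with $s=2^{j+1}\ge2\log M$. Since $\pi_a\ge M^{-3/2}$, its norm from $L^2(\pi)$ to $L^\infty$ is at most $e$. Thus

$$\operatorname{tr}T^{2j}=\sum_a\pi_a\sum_b\frac{T^j(a,b)^2}{\pi_b}\le e^2.$$

Apply (14) with $s=2$ to $1+tf$, where $f$ has mean zero, and let $t\to0$. This gives $3\|Tf\|_2^2\le\|f\|_2^2$. Hence, for $k\ge j$,

$$\operatorname{tr}T^{2k}-1\le e^23^{j-k}.$$

Since $3^j\le3(\log M)^2$, we obtain (11). $\square$

*Lemma 4:* For positive semidefinite operators $T,B$ on a finite-dimensional space and an integer $r\ge2$,

$$\operatorname{tr}(T+B)^r\le\operatorname{tr}T^r+2r\operatorname{tr}(BT^{r-1})+2r^r\operatorname{tr}B^r. \tag{15}$$

*Proof:* Put $T_s=T+sB$ and $g(s)=\operatorname{tr}(BT_s^{r-1})$. In an eigenbasis of $T_s$, the weighted arithmetic–geometric mean inequality gives

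$$g'(s)=\sum_{i=0}^{r-2}\operatorname{tr}(BT_s^iBT_s^{r-2-i})\le r\operatorname{tr}(B^2T_s^{r-2}).$$

For $b,t\ge0$, separating the cases $t\ge rb$ and $t<rb$ shows that

$$rb^2t^{r-2}\le bt^{r-1}+r^{r-1}b^r.$$

Sum this over the eigenvalues $b$ of $B$ and $t$ of $T_s$, weighted by the squared inner products of their eigenvectors. The result is $g'\le g+r^{r-1}\operatorname{tr}B^r$. Thus $g(s)\le e^s\big(g(0)+r^{r-1}\operatorname{tr}B^r\big)$.

Finally, $\operatorname{tr}(T+B)^r-\operatorname{tr}T^r=r\int_0^1g(s)\,ds$, and $e-1<2$. $\square$

The last lemma compares observations on one fixed random pool with a deterministic Gaussian experiment.

*Lemma 5:* Let $r\ge2$ be an integer, let $\lambda>0$, and let $m_1,\ldots,m_M$ be measurable functions with $m_a^2\le1/(12r)$. Let $Z$ consist of a Poisson$(\lambda)$ number of independent points $z_i\sim\nu$. For fixed $Z$, let $T_Z$ be the resampling matrix of the observations $m_\theta(z_i)+\xi_i$.

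There are Euclidean vectors $u_a$ and an absolute constant $C_0$ with

$$\|u_a-u_b\|^2\le C_0\lambda\|m_a-m_b\|_{L^2(\nu)}^2$$

such that, for every positive prior, the resampling matrix $T_*$ of $u_\theta+\xi$ satisfies

$$\mathbb E\operatorname{tr}T_Z^r\le\exp(\lambda2^{1-r})\operatorname{tr}T_*^r. \tag{16}$$

*Proof: Step 1: The vectors.* Let $\mathsf g$ be standard Gaussian measure on $\mathbb R$, and define

$$\ell_a(z,y)=e^{m_a(z)y-m_a(z)^2/2},\qquad \omega(y)=e^{|y|+1/2},\qquad \psi_a=\ell_a\sqrt\omega\in L^2(\nu\otimes\mathsf g).$$

Then $\ell_a\ge1/\omega$ and $|\ell_a-\ell_b|\le(1+|y|)e^{|y|}|m_a-m_b|$. Regard the span of the $\psi_a$ as a Euclidean space. The vectors $u_a=\sqrt{2\lambda}\,\psi_a$ satisfy the required distance bound.

*Step 2: Adding Gaussian information.* Fix a finite list of points. Let $T=T(t)$ be the resampling matrix for the observations at those points together with $\sqrt t\,\psi_\theta+\xi$. Write $\mathbb E_*$ and $\operatorname{Cov}_*$ for posterior expectation and covariance given all these observations.

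The Gaussian observation is equivalent to watching a Brownian motion with drift $\psi_\theta$ until time $t$. By the filtering equation [19], $\mathbb E_*f(\theta)$ is a continuous martingale in $t$ whose quadratic variation has derivative $\|\operatorname{Cov}_*(f(\theta),\psi_\theta)\|^2$. From (9),

$$\langle f,T'(t)f\rangle=\mathbb E\,\|\operatorname{Cov}_*(f(\theta),\psi_\theta)\|^2. \tag{17}$$

In particular, $T'$ is continuous and bounded uniformly over the lists of points.

*Step 3: Adding one point.* An additional observation at $z$ changes $T$ to $T+B_z$. By (9) and Bayes' rule,

$$\langle f,B_zf\rangle=\mathbb E\int\frac{\operatorname{Cov}_*(f(\theta),\ell_\theta(z,y))^2}{\mathbb E_*\ell_\theta(z,y)}\,\mathsf g(dy).$$

The denominator is at least $1/\omega(y)$. Comparison with (17) gives, in the semidefinite order,

$$B_z\succeq0,\qquad\int B_z\,\nu(dz)\preceq T'(t). \tag{18}$$

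We also need an entrywise bound. Bayes' rule gives

$$(T+B_z)(a,b)=\mathbb E\big[\mathbb P_*(\theta=b)\,U_{ab}\,\big|\,\theta=a\big],\qquad U_{ab}=\int\frac{\ell_a\ell_b}{\mathbb E_*\ell_\theta}\,d\mathsf g.$$

Put $\eta^2=1/(12r)$ and $\bar m=\mathbb E_*m_\theta(z)$. Jensen's inequality gives $\mathbb E_*\ell_\theta\ge e^{\bar my-\eta^2/2}$. Therefore

$$\log U_{ab}\le\tfrac12(m_a+m_b-\bar m)^2+\tfrac12\eta^2\le5\eta^2.$$

In the other direction, Jensen's inequality and the nonnegativity of divergence give

$$\log U_{ab}\ge\int\ell_a\log\frac{\ell_b}{\ell_a}\,d\mathsf g+\int\ell_a\log\frac{\ell_a}{\mathbb E_*\ell_\theta}\,d\mathsf g\ge-2\eta^2.$$

Since $\eta^2\le1/24$, we have $|U_{ab}-1|\le6\eta^2=1/(2r)$. Thus $|B_z(a,b)|\le T(a,b)/(2r)$. Expanding the trace as a sum over cycles yields

$$\operatorname{tr}B_z^r\le(2r)^{-r}\operatorname{tr}T^r. \tag{19}$$

*Step 4: Interpolation.* Let $\varphi_j(t)$ be the expectation of $\operatorname{tr}T(t)^r$ over a list of $j$ independent points from $\nu$. Averaging (15) and using (18) and (19),

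$$\varphi_{j+1}(t)-\varphi_j(t)\le2\varphi_j'(t)+2^{1-r}\varphi_j(t).$$

For $0\le s\le\lambda$, define

$$F(s)=\sum_{j\ge0}e^{-s}\frac{s^j}{j!}\,\varphi_j\big(2(\lambda-s)\big).$$

Termwise differentiation is justified by Step 2 and the bound $\varphi_j\le M$. It gives

$$F'(s)=\sum_{j\ge0}e^{-s}\frac{s^j}{j!}\big(\varphi_{j+1}-\varphi_j-2\varphi_j'\big)\big(2(\lambda-s)\big)\le2^{1-r}F(s).$$

Since $F(0)=\operatorname{tr}T_*^r$ and $F(\lambda)=\mathbb E\operatorname{tr}T_Z^r$, this proves (16). $\square$

### B. Proof of the Upper Bounds in Theorems 1 and 2

Implicit constants in this subsection depend only on $L$.

*Step 1: Properties of the entropy.* Contracting toward $p_0$ scales all distances equally. Hence $h$ is nonincreasing, and $h(\epsilon)\ge\log2$ for $\epsilon<\Delta$. It follows that

$$\min\{\Delta^2,(\log2)/n\}\le\epsilon_n^2\le\Delta^2,\qquad h(\epsilon)\ge n\epsilon_n^2\quad\text{for }\epsilon<\epsilon_n.$$

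If $S\subset\mathcal F$ is $\epsilon$-separated and has diameter at most $2^{j+1}\epsilon$, where $j\ge1$, then

$$\log|S|\le j\,h(\epsilon). \tag{20}$$

For $j=1$, this is the definition of $h$. For larger $j$, take a maximal $2^{j-1}\epsilon$-separated subset. It divides $S$ into at most $e^{h(\epsilon)}$ parts of diameter at most $2^j\epsilon$, and induction applies.

Now set $\epsilon=2\epsilon_n$. Then $h(\epsilon)<n\epsilon^2$, so $\mathcal N$ is finite.

If $\Delta^2\le1/n$, then $\epsilon>\Delta$ and $\mathcal N$ has one element. In that case $\hat D_n=0$, and all the bounds below follow from (3). Assume henceforth that $\Delta^2>1/n$. Then $n\epsilon^2\ge1$ and $v_n=\Delta/\sqrt n$.

*Step 2: A uniform deviation bound.* Choose $p^\circ,q^\circ\in\mathcal N$ within $\epsilon$ of $p,q$. For $f,g\in\mathcal N$, let

$$\rho=\|f-p^\circ\|+\|g-q^\circ\|+\epsilon,$$

and consider the four deviations

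$$(P_n-P)(f-p^\circ),\qquad(P_n-P)\Big(\log\frac fg-\log\frac{p^\circ}{q^\circ}\Big),$$

$$(Q_n-Q)(g-q^\circ),\qquad(Q_n-Q)\Big(\frac fg-\frac{p^\circ}{q^\circ}\Big).$$

Each integrand is bounded and has variance $O(\rho^2)$. By Bernstein's inequality, each deviation exceeds $C(\rho\sqrt x+x)$ in absolute value with probability at most $2e^{-nx}$.

By (20), at most $e^{2jn\epsilon^2}$ pairs satisfy $2^{j-1}\epsilon\le\rho<2^j\epsilon$. For these pairs take $x=(3j+t)\epsilon^2$, and note that $j\epsilon\le\rho$. A union bound shows that, except with probability $5e^{-t}$, all deviations have absolute value at most $\rho^2/50+C(1+t)\epsilon^2$.

This argument uses only the marginal laws of the samples. Under any coupling, there is therefore a random $\zeta\ge0$, with $\mathbb E\zeta\lesssim\epsilon^2$, such that all deviations are bounded by $\rho^2/50+\zeta$.

*Step 3: The estimates.* The definition of $\hat p$ gives

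$$\|\hat p-p\|^2\le\epsilon^2+2(P_n-P)(\hat p-p^\circ),$$

and similarly for $\hat q$. The value $\hat\rho$ of $\rho$ at $(\hat p,\hat q)$ thus satisfies

$$\hat\rho^2\le3\big(\|\hat p-p\|^2+\|\hat q-q\|^2+9\epsilon^2\big)\le33\epsilon^2+\tfrac{12}{50}\hat\rho^2+12\zeta.$$

Hence $\mathbb E\hat\rho^2\lesssim\epsilon^2$, and

$$\mathbb E\big(\|\hat p-p\|^2+\|\hat q-q\|^2\big)\lesssim\epsilon_n^2. \tag{21}$$

For Theorem 2(a), reject when $\|\hat p-\hat q\|\ge C\epsilon_n/2$ and apply Markov's inequality.

For Theorem 1, put $w=p/q$, $\hat w=\hat p/\hat q$, and $w^\circ=p^\circ/q^\circ$. Taylor's formula gives

$$P\log\hat w-Q\hat w+1-D(p\|q)=-\int\Big(w\log\frac w{\hat w}-w+\hat w\Big)dQ=O(\hat\rho^2).$$

Together with Step 2, this yields

$$\hat D_n-D(p\|q)=(P_n-P)\log w^\circ-(Q_n-Q)(w^\circ-1)+O(\hat\rho^2+\zeta).$$

Both fixed integrands have second moment $O(\Delta^2)$. The expected absolute error is therefore $O(\Delta/\sqrt n+\epsilon_n^2)$. $\square$

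### C. Proof of the Lower Bounds in Theorems 1 and 2

We use Theorem 3, which is proved in the next subsection.

*Theorem 2(b).* Let $A$ be a large constant depending on $L$ and $\alpha$.

Suppose first that $n\epsilon_n^2\le A$. Take $p,q\in\mathcal F$ at distance $\epsilon_n/\log n$, with independent samples. By (3) and Pinsker's inequality, their law is within $\sqrt{LA}/\log n$ of $Q^n\otimes Q^n$. This is at most $\alpha$ for large $n$.

Suppose now that $n\epsilon_n^2>A$. Put

$$\epsilon=\epsilon_n/(2L)\le\tfrac12,\qquad M=\lceil e^{n\epsilon^2}\rceil.$$

For large $A$ and $n$, we have $M\ge3$, $M^{-1/2}\le\alpha/2$, and

$$\log M\le\min\{n,n\epsilon_n^2\}\le h(\epsilon).$$

Choose $f_1,\ldots,f_M\in\mathcal F$ with pairwise distances in $[\epsilon,4\epsilon]$. Let $P_a$ have $\mu$-density $p_0+s(f_a-p_0)\in\mathcal F$, where $s=c_1/\log n$. Relative to $\nu=p_0\,\mu$, the corresponding densities $p_a$ satisfy

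$$|p_a-1|\le sL^2,\qquad\|p_a-p_b\|_{L^2(\nu)}^2\le16Ls^2\epsilon^2\le\frac{16Ls^2\log M}{n}.$$

Thus (7) holds if $c_1=c_1(L)$ is small.

By (8), the rejection probability under $\sum_{a,b}\pi_a\pi_b\Gamma_{ab}$ is at most $\alpha_0+1/n$. The terms with $a=b$ have total weight at most $M^{-1/2}$. Some $a\ne b$ therefore has rejection probability at most $\alpha_0+1/n+M^{-1/2}\le\alpha_0+\alpha$.

For this pair, the $\mu$-densities are at least $s\epsilon$ apart. The mutual information is at most $\log M\le n\epsilon_n^2$.

*Theorem 1.* Choose $f\in\mathcal F$ with $\|f-p_0\|\ge\Delta/3$, and put $f_t=p_0+t(f-p_0)$. The function $t\mapsto D(f_t\|p_0)$ is convex and vanishes at zero. For $0<s\le1/2$,

$$D(f_{1/2+s}\|p_0)-D(f_{1/2}\|p_0)\ge2sD(f_{1/2}\|p_0)\gtrsim s\Delta^2.$$

Take $s=\frac12\min\{1,1/(\Delta\sqrt{nL})\}$, let $q=p_0$, and use independent samples. By (3), the two experiments have divergence at most $1/8$. Le Cam's two-point argument gives $R_n\gtrsim v_n$.

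For $n\ge n_0$, apply Theorem 2(b) with $\alpha=1/2$, and let $\delta=c\epsilon_n/\log n$ be its separation. Given an estimator, reject when it exceeds $\delta^2/(4L)$. One of the two worst-case error probabilities is at least $1/4$. By (3), the worst-case estimation risk is at least $\delta^2/(16L)$.

For $2\le n<n_0$, we have $\epsilon_n^2\le\Delta^2\lesssim v_n$, so the two-point bound suffices. $\square$

*Corollary 1.* Clearly $h(\epsilon)\le\log N(\epsilon)$. By (20),

$$\log N(\epsilon)\le\log N(2^j\epsilon)+j\,h(\epsilon).$$

A sufficiently large fixed $j$ gives $h(\epsilon)\asymp\epsilon^{-\gamma}$. Thus $\epsilon_n^2\asymp n^{-2/(2+\gamma)}$, and (6) applies. $\square$

### D. Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function, and put

$$k=\lceil6\log n\rceil\le7\log n,\qquad m_a(z)=\sqrt k\,\Phi^{-1}\big(p_a(z)/2\big).$$

The function $\Phi^{-1}$ vanishes at $1/2$ and is $4$-Lipschitz on $[1/4,3/4]$. For sufficiently small $c_*$, condition (7) gives

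$$m_a^2\le\frac1{24k},\qquad\|m_a-m_b\|_{L^2(\nu)}^2\le\frac{28c_*\log M}{n}.$$

*Step 1: Choice of prior.* Apply Lemma 5 with $r=2k$ and $\lambda=4n$. If $c_*$ is small enough, its vectors have squared diameter at most $\frac14\log M$. Choose $\pi$ for these vectors by Lemma 3. This prior does not depend on the pool $Z$. Since $\log M\le n\le2^k$,

$$\mathbb E\operatorname{tr}T_Z^{2k}\le\exp(8n4^{-k})\big(1+24n^23^{-k}\big)=1+O(n^{-4}). \tag{22}$$

*Step 2: The chain.* Draw $Z$. Given $Z$, apply Lemma 2 to the vectors $(m_a(z_i))_i$, obtaining $\theta_0,\theta_k$, and $W$.

Each of $\theta_0$ and $\theta_k$ has law $\pi$ given $Z$, so each is separately independent of $Z$. By (10), (22), and Jensen's inequality, their joint law is within $O(n^{-2})$ of $\pi\otimes\pi$.

*Step 3: Thinning.* Retain $z_i$ when $W_i>0$. Given $Z$ and $\theta_0=a$, the points are retained independently, with probabilities

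$$\Phi\big(m_a(z_i)/\sqrt k\big)=p_a(z_i)/2.$$

Given only $\theta_0=a$, the retained points are therefore an i.i.d. sequence from $P_a$ of independent Poisson$(2n)$ length. The same holds given only $\theta_k=a$.

Let $S$ be the first $n$ retained points, or a fixed data set if there are fewer. The latter event has probability at most $e^{-n/4}$.

Lemma 1 now applies to $(\theta_0,\theta_k,S)$, with $V_a=P_a^n$, $\beta_1=e^{-n/4}$, and $\beta_2=O(n^{-2})$. For $n\ge n_*$, it gives (8). $\square$

### E. Proof of Theorem 4

Apply Lemmas 3 and 2 to the vectors $\sqrt k\,u_a$, and put $S=W/\sqrt k$. Given either $\theta_0=a$ or $\theta_k=a$, this vector has law $N(u_a,I)$. By (10) and (11), Lemma 1 applies with $\beta_1=0$ and $\beta_2=\sqrt6\cdot3^{-k/2}\log M$. The result follows because $4\sqrt6<10$. $\square$
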